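\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fq}{\mathfrak q}
\newcommand{\Th}{\Theta}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

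\title{\bf Turnpike Property of Mean-Field Linear-Quadratic Optimal Control
Problems with Regime Switching beyond Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
We study linear-quadratic control of a conditional mean-field stochastic
differential equation with regime switching and positive definite weights, as
the horizon $T$ tends to infinity. The strong turnpike property is known for
mean-square stabilizable systems. We extend it to non-stabilizable systems for
which a nonlinear eigenvalue problem has a nondegenerate solution, under a
growth bound on the nonhomogeneous terms. Although the value may diverge, the
optimal pairs converge to a limit that does not depend on the cost. The error
at time $t$ is exponentially small in $T-t$ relative to $e^{\om t}$, where
$\om>0$ is the least attainable mean-square growth exponent. At the threshold
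$\om=0$, with sufficiently decaying nonhomogeneous terms, the squared error is
$O(1/(1+T-t))$. We then settle the question for Lebesgue almost every choice of
the system matrices. Let $\om_1$ and $\om_2$ be the least growth exponents of the
fluctuation and of the conditional mean. If $\om_2<\max\{\om_1,0\}$, the
exponential turnpike estimate holds, in the relative form when $\om_1>0$.
Otherwise the optimal controls are unbounded in $T$ for some initial pair.
Without switching, or without mean-field terms in the dynamics, almost every
system is of the first kind.

\section{Introduction}

Let $W$ be a standard one-dimensional Brownian motion and $\alpha$ an
independent Markov chain on $\cM=\{1,\dots,m_0\}$, both defined on a complete
probability space. The generator $(\lambda_{\imath\jmath})$ satisfies
$\lambda_{\imath\jmath}>0$ for $\imath\ne\jmath$; the case $m_0=1$ is allowed. Let
$\mathbb F=\{\mathcal F_t\}$ be the augmented filtration generated by $W$, $\alpha$
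and a possibly trivial $\sigma$-field $\mathcal G$ independent of both. Write
$\E_t^\alpha$ for conditional expectation given the path of $\alpha$ up to time
$t$. The state $X$ in $\R^n$ is driven by a control $u$ in $\R^m$ through
\begin{equation}\label{state}
\begin{cases}
dX=\big(AX+\bar A\E_t^\alpha X+Bu+\bar B\E_t^\alpha u+b\big)dt\\
\qquad\quad+\big(CX+\bar C\E_t^\alpha X+Du+\bar D\E_t^\alpha u+\sigma\big)dW,\\
X(0)=x\in L^2_{\mathcal F_0}(\R^n),\qquad\alpha(0)=\imath,
\end{cases}
\end{equation}
and the cost is
\begin{align*}
J_T(u)=\E\int_0^T\Big[&\la QX,X\ra+2\la SX,u\ra+\la Ru,u\ra+2\la q,X\ra+2\la r,u\ra\\
&+\la\bar Q\E_t^\alpha X,\E_t^\alpha X\ra+2\la\bar S\E_t^\alpha X,\E_t^\alpha u\ra
+\la\bar R\E_t^\alpha u,\E_t^\alpha u\ra\\
&+2\la\bar q,\E_t^\alpha X\ra+2\la\bar r,\E_t^\alpha u\ra\Big]dt.
\end{align*}
All matrices are functions on $\cM$, evaluated at $\alpha(t)$. For
$\Gamma=A,B,C,D,Q,S,R$ put $\Gamma_1=\Gamma$ and $\Gamma_2=\Gamma+\bar\Gamma$. The
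following hypothesis is always in force.

\medskip\noindent{\bf (A1)} The matrices $R_k$ and $Q_k-S_k^\top R_k^{-1}S_k$ are
symmetric and positive definite for $k=1,2$ in every regime. The processes
$b,\sigma,q,\bar q,r,\bar r$ are progressively measurable, and
$$\xi(t)=\E\big(|b|^2+|\sigma|^2+|q|^2+|\bar q|^2+|r|^2+|\bar r|^2\big)(t)$$
is locally integrable. The problem is called \emph{homogeneous} if $\xi=0$.

\medskip\noindent{\bf Problem (MF-LQ)$_T$.} Minimize $J_T(u)$ over
$u\in L^2_{\mathbb F}(0,T;\R^m)$.

\medskip
This problem has a unique optimal pair $(\bar X_T,\bar u_T)$. Assume that
\eqref{state} is mean-square stabilizable and that $\xi$ is uniformly locally
integrable. Mei, Rachev and Wang \cite[Theorem 4.1]{MRW} found a pair
$(\bar X_\infty,\bar u_\infty)$, independent of $T$, such that
\begin{align}\label{old}
&\E|\bar X_T(t)-\bar X_\infty(t)|^2
+\E\int_0^te^{-\frac{\delta_*}4(t-s)}|\bar u_T-\bar u_\infty|^2ds\notag\\
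&\qquad\le Ke^{-\frac{\delta_*}8(T-t)}\Big(e^{-\frac{\delta_*}4t}\E|x|^2
+\int_0^\infty e^{-\frac{\delta_*}4|t-s|}\xi(s)ds\Big),\qquad t\in[0,T].
\end{align}
Here $\delta_*>0$ is a decay rate of the limiting closed loop. This is the
\emph{strong turnpike property}.

Turnpike theorems for stochastic LQ problems were proved by Sun, Wang and Yong
\cite{SWY}, with mean-field terms in \cite{SY,BJ}, and with switching in
\cite{MWY1,MWY2}. Common noise and graphon interactions are treated in
\cite{BJ2,BCJ}. The hypothesis on the cost has been relaxed to detectability
\cite{SYZ} and to joint coercivity \cite{HLWX}. To our knowledge, the system is
stabilizable in all of this work. Sun and Yuan \cite{SunYuan} drop
stabilizability for deterministic systems, and characterize the initial states
from which a steady pair is still approached.

When the control enters the noise, stabilizability fails on a set of
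coefficients of positive measure, and the value then grows with $T$. Two
classical results suggest that a turnpike may survive. The turnpike of von
Neumann and Radner \cite{vN,Radner} is a ray of balanced growth, determined by
the technology alone. Athans, Ku and Gershwin \cite{AKG} observed, for a scalar
discrete-time system, that the optimal gain keeps a limit beyond the
``uncertainty threshold'' at which the cost diverges. More recently, Jia, Ni and
Wang \cite{JNW} related the best stabilizing rate of a system with
multiplicative noise to a nonlinear matrix eigenvalue problem, which they
approximate by regularization. Our condition (U) below is an eigenvalue
problem of that type.

Let $\om_1$ and $\om_2$ be the least mean-square growth exponents, under feedback,
of the fluctuation and the conditional mean (see \eqref{omk}). Stabilizability
means $\max\{\om_1,\om_2\}<0$. Theorem \ref{main} bounds the squared error in
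three cases.

\begin{itemize}
\item {\bf Stabilizable case.} We obtain \eqref{old} with better exponents.
\item {\bf Supercritical case}, that is, (U) with $\om=\om_1>0$. If $\xi$ grows
at an exponential rate less than $\om$, the error is $O(e^{\om t}e^{-\nu(T-t)})$
for some $\nu>0$. The factor $e^{\om t}$ is the unavoidable growth of the state.
\item {\bf Critical case}, that is, (U) with $\om=\om_1=0$. If
$\int_0^\infty(1+s)^4\xi(s)ds<\infty$, the error is $O(1/(1+T-t))$.
\end{itemize}
In the last two cases the limit pair does not depend on the cost, and it is the
unique minimizer of a normalized long-run cost. An example shows that the
corresponding homogeneous estimates are sharp. Theorem \ref{generic} shows that
nothing further is missing for almost every system. Off a closed null set of
matrices, the stabilizable or the supercritical case occurs exactly when
$$\om_2<\max\{\om_1,0\},$$
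and otherwise the optimal controls are unbounded as $T\to\infty$ for some initial
pair.

Section \ref{s2} describes the optimal control, using the orthogonal
decomposition of \cite{MWeiY,MRW}. Section \ref{s3} determines its asymptotic
behavior. The turnpike theorem is proved in Section \ref{s4} and the dichotomy in
Section \ref{s5}. Section \ref{s6} concludes. The letters $K$ and $c$ denote
positive constants, which may change from line to line. Unless stated otherwise,
they depend only on the matrices, the generator and the chosen exponents.

\section{Optimal Control for Problem (MF-LQ)$_T$}\label{s2}

\subsection{Orthogonal Decomposition}

Write $\ip fg=\E\la f,g\ra$ and $\|f\|^2=\E|f|^2$. A vector $f\in L^2_{\mathcal F_t}$
is the orthogonal sum of $f_2=\E_t^\alpha f$ and $f_1=f-f_2$. A \emph{family} is a
collection of matrices $M=(M_k(\imath))_{k=1,2,\,\imath\in\cM}$. It acts at time
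$t$ by
$$Mf=M_1(\alpha(t))f_1+M_2(\alpha(t))f_2 .$$
Products, transposes, inverses and inequalities of families are taken
entrywise, and they agree with the corresponding operations on operators. We
let $|M|$ be the largest norm of an entry, and put
$$M^\sharp=(M_1,M_1),\qquad
\Lambda[M]_k(\imath)=\sum_\jmath\lambda_{\imath\jmath}M_k(\jmath).$$

From now on $A$ stands for the family $(A_1,A_2)$, and likewise for the other
matrices. We replace $q,r$ by $q+\E_t^\alpha\bar q$, $r+\E_t^\alpha\bar r$, which at
most doubles $\xi$. The problem becomes
\begin{gather*}
dX=(AX+Bu+b)dt+(CX+Du+\sigma)dW,\\
J_T(u)=\int_0^T\big[\ip{QX}X+2\ip{SX}u+\ip{Ru}u+2\ip qX+2\ip ru\big]dt.
\end{gather*}
For a family $\Th$ of $m\times n$ matrices and a symmetric family $M$, define
\begin{align*}
\cL_\Th M&=\Lambda[M]+(A+B\Th)^\top M+M(A+B\Th)+(C+D\Th)^\top M^\sharp(C+D\Th),\\
G_\Th M&=B^\top M+D^\top M^\sharp(C+D\Th),\\
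Q_\Th&=Q+S^\top\Th+\Th^\top S+\Th^\top R\Th .
\end{align*}
By (A1), $Q_\Th\ge cI$ uniformly in $\Th$. The component $X_2$ solves
$dX_2=(A_2X_2+B_2u_2+b_2)dt$, so the whole stochastic integral belongs to $X_1$;
see \cite{MWeiY}. If $u=\Th X+v$, It\^o's formula therefore gives
\begin{equation}\label{ito}
\frac d{dt}\ip{MX}X=\ip{(\dot M+\cL_\Th M)X}X+\mathcal E_\Th(M),
\end{equation}
where $\Th$ and $M$ may depend on $t$, and
\begin{align*}
\mathcal E_\Th(M)={}&2\ip{(G_\Th M)X}v+\ip{D^\top M^\sharp Dv}v\\
&+2\ip{Mb+(C+D\Th)^\top M^\sharp\sigma}X+2\ip{D^\top M^\sharp\sigma}v
+\ip{M^\sharp\sigma}\sigma .
\end{align*}

\subsection{Growth Exponents and Stabilizability}

The operator $\cL_\Th$ is block triangular. Its diagonal blocks are
\begin{align*}
\cL^1_{\Th_1}M_1&=(\cL_\Th M)_1,\\
\cL^2_{\Th_2}M_2&=\Lambda[M_2]+(A_2+B_2\Th_2)^\top M_2+M_2(A_2+B_2\Th_2).
\end{align*}
With $\fs$ denoting the largest real part of an eigenvalue, set
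\begin{equation}\label{omk}
\om_k=\inf_{\Th_k}\fs(\cL^k_{\Th_k})\in[-\infty,\infty),\qquad k=1,2.
\end{equation}
Replacing $A_k$ by $A_k+\theta I$ adds $2\theta$ to $\om_k$.

Each of these operators $\cL$ generates an evolution that preserves positive
semidefiniteness, also when $\Th$ depends on time. By the Perron--Frobenius
theorem for such semigroups \cite[Chapter 3]{Damm}, $\fs(\cL)$ is an eigenvalue
of the adjoint $\cL^*$, with a nonzero eigenvector $\Sigma\ge0$. For $M\ge0$,
$M\ne0$, we have
\begin{equation}\label{PF}
\cL M<\mu M\ \Rightarrow\ \fs(\cL)<\mu,\qquad
\cL M\ge\mu M\ \Rightarrow\ \fs(\cL)\ge\mu .
\end{equation}
The first implication follows by pairing with $\Sigma$, and the second from
$e^{t\cL}M\ge e^{\mu t}M$.

We consider two alternative hypotheses. The first is the stabilizability
assumption of \cite{MRW}.

\medskip\noindent{\bf (S)} $\max\{\om_1,\om_2\}<0$.

\medskip\noindent{\bf (U)} There are $\om\ge0$ and families $P_\infty\ge0$ and
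$\Th_\infty$ with
\begin{equation}\label{eig}
\cL_{\Th_\infty}P_\infty=\om P_\infty,\qquad G_{\Th_\infty}P_\infty=0,\qquad
D^\top P_\infty^\sharp D>0 .
\end{equation}
Moreover, $\om$ is an algebraically simple eigenvalue of $\cL_{\Th_\infty}$, and
$$\gamma:=\om-\max\{\operatorname{Re}z:\ z\ne\om\text{ an eigenvalue of }
\cL_{\Th_\infty}\}>0 .$$

Condition (U) involves only the dynamics. Expanding $\cL_\Th$ around
$\Th_\infty$ gives
\begin{equation}\label{sub}
\cL_\Th P_\infty=\om P_\infty+(\Th-\Th_\infty)^\top D^\top P_\infty^\sharp
D(\Th-\Th_\infty)\ge\om P_\infty\quad\text{for all }\Th .
\end{equation}
The first component of $P_\infty$ is nonzero. Hence \eqref{PF} and the simplicity
of $\om$ show that $\om=\om_1>\om_2$. In particular (U) excludes (S). If
$b=\sigma=0$ and $u=\Th_\infty X+v$, then \eqref{ito} yields
\begin{equation}\label{growth}
e^{-\om t}\ip{P_\infty X(t)}{X(t)}=\ip{P_\infty x}x
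+\int_0^te^{-\om s}\ip{D^\top P_\infty^\sharp Dv}v\,ds .
\end{equation}
Thus, when $P_\infty x\ne0$, no control makes $\|X(t)\|^2$ grow more slowly than
$e^{\om t}$.

\subsection{The Optimal Control}

For $P\ge0$ put
\begin{gather*}
N(P)=R+D^\top P^\sharp D,\qquad
\Th(P)=-N(P)^{-1}(B^\top P+D^\top P^\sharp C+S),\\
\mathcal R(P)=\cL_{\Th(P)}P+Q_{\Th(P)}.
\end{gather*}
Completing the square shows that, for every $\Th$,
\begin{equation}\label{square}
\begin{aligned}
\Th(P)-\Th&=-N(P)^{-1}(G_\Th P+S+R\Th),\\
\mathcal R(P)&=\cL_\Th P+Q_\Th-(\Th(P)-\Th)^\top N(P)(\Th(P)-\Th).
\end{aligned}
\end{equation}
It is standard \cite{MWeiY,MRW} that the Riccati equation
\begin{equation}\label{ric}
\dot P(\tau)=\mathcal R(P(\tau)),\qquad P(0)=0,
\end{equation}
has a unique global solution under (A1), and that this solution is nonnegative
and nondecreasing. Here $\tau$ is the remaining time.

\begin{lemma}\label{ARE}
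If $\fs(\cL_\Th)<0$ for some $\Th$, then $P(\tau)$ increases to a solution
$P_\infty\le(-\cL_\Th)^{-1}Q_\Th$ of $\mathcal R(P)=0$, and
$\fs(\cL_{\Th(P_\infty)})<0$. The same holds for the first component alone, with
$\cL^1$ in place of $\cL$.
\end{lemma}

\begin{proof}
By \eqref{square}, $\dot P\le\cL_\Th P+Q_\Th$, which gives the bound. A bounded
monotone solution converges to an equilibrium. Now apply \eqref{PF}.
\end{proof}

Write $P_T(t)=P(T-t)$, $\Th_T=\Th(P_T)$ and $N_T=N(P_T)$. Let $\cK_Tv$ be the state
for $x=0$, $b=\sigma=0$ and $u=\Th_TX+v$. Then $\cK_T$ is a bounded operator
between the spaces $L^2_{\mathbb F}(0,T)$. Put
$$\varphi_T=P_Tb+(C+D\Th_T)^\top P_T^\sharp\sigma+q+\Th_T^\top r,\qquad
\psi_T=D^\top P_T^\sharp\sigma+r .$$

\begin{proposition}\label{opt}
The optimal control is $\bar u_T=\Th_T\bar X_T+v_T$, where
$$v_T=-N_T^{-1}(\psi_T+\cK_T^*\varphi_T).$$
In the homogeneous problem, $t\mapsto\ip{P(T-t)\bar X_T(t)}{\bar X_T(t)}$ is
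nonincreasing.
\end{proposition}

\begin{proof}
Write an arbitrary control as $u=\Th_TX+v$. By \eqref{ito} and \eqref{ric},
$$J_T(u)=\ip{P(T)x}x+\int_0^T\big[\ip{N_Tv}v+2\ip{\varphi_T}X+2\ip{\psi_T}v
+\ip{P_T^\sharp\sigma}\sigma\big]dt .$$
Since $X-\cK_Tv$ does not depend on $v$, the unique minimizer is $v_T$. In the
homogeneous problem $v_T=0$, and the derivative of the stated function is
$-\ip{Q_{\Th_T}\bar X_T}{\bar X_T}$.
\end{proof}

\section{Asymptotic Behavior of the Optimal Controls}\label{s3}

In this section and the next, (S) or (U) holds. Under (S), take $P_\infty$ from
Lemma \ref{ARE} and put $\Th_\infty=\Th(P_\infty)$ and
$\delta_\infty=-\fs(\cL_{\Th_\infty})$. In that case we fix
$\delta\in(0,\delta_\infty)$ and set
$$\om=-\delta,\qquad\beta=\delta .$$
Under (U) with $\om>0$, we fix $\beta$ with $0<\beta\le\om$ and $\beta<\gamma$.

Abbreviate $\cL=\cL_{\Th_\infty}$, $G=G_{\Th_\infty}$, $Q_\infty=Q_{\Th_\infty}$, and
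write $M^{(t)}=e^{t(\cL-\om)}M$. Under (S), $M^{(t)}$ decays exponentially. Under
(U) there is a linear functional $\ell$ with $\ell(P_\infty)=1$,
$\ell\circ\cL=\om\ell$ and
\begin{equation}\label{gap}
|M^{(t)}-\ell(M)P_\infty|\le Ke^{-ct}|M| .
\end{equation}
By positivity of the semigroup, $\ell(M)\ge0$ for $M\ge0$, and hence $\ell(M)>0$
for $M>0$. Because $GP_\infty=0$ under (U), in both cases
\begin{equation}\label{Gdecay}
|M^{(t)}|\le K|M|,\qquad|GM^{(t)}|\le Ke^{-ct}|M| .
\end{equation}
If $u=\Th_\infty X+v$, applying \eqref{ito} to
$\theta\mapsto e^{-\om\theta}M^{(t-\theta)}$ gives, for $s\le t$,
\begin{equation}\label{duh}
e^{-\om t}\ip{MX(t)}{X(t)}=e^{-\om s}\ip{M^{(t-s)}X(s)}{X(s)}
+\int_s^te^{-\om\theta}\mathcal E_{\Th_\infty}(M^{(t-\theta)})\,d\theta .
\end{equation}

The next estimate loses nothing in the exponent, even if $P_\infty$ is singular.

\begin{lemma}\label{energy}
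If $b=\sigma=0$ on $[s,t]$ and $u=\Th_\infty X+v$, then
$$\|X(t)\|^2\le K\Big(e^{\om(t-s)}\|X(s)\|^2
+\int_s^te^{\om(t-\theta)}\|v(\theta)\|^2d\theta\Big).$$
\end{lemma}

\begin{proof}
Put $y(\theta)=e^{-\om\theta/2}\|X(\theta)\|$ and
$z(\theta)=e^{-\om\theta/2}\|v(\theta)\|$. By \eqref{duh} with $M=I$ and
\eqref{Gdecay}, for $t'\in[s,t]$,
$$y(t')^2\le Ky(s)^2+K\int_s^{t'}\big(e^{-c(t'-\theta)}yz+z^2\big)d\theta .$$
So $\bar y=\sup_{[s,t]}y$ satisfies
$\bar y^2\le K\big(y(s)^2+\bar y\|z\|_{L^2(s,t)}+\|z\|^2_{L^2(s,t)}\big)$.
Young's inequality finishes the proof.
\end{proof}

\subsection{Riccati Equation}

Put $\Delta(\tau)=\Th(P(\tau))-\Th_\infty$ and $\rho(\tau)=\int_0^\tau e^{\om s}ds$.

\begin{proposition}\label{riccati}
{\rm(i)} Under {\rm(S)}, $|P(\tau)-P_\infty|+|\Delta(\tau)|\le Ke^{-\beta\tau}$.

{\rm(ii)} Under {\rm(U)}, $N(P(\tau))\ge c(1+\rho(\tau))I$. If $\om>0$, there is
$\kappa>0$ with
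$$|\kappa^{-1}e^{-\om\tau}P(\tau)-P_\infty|+|\Delta(\tau)|\le Ke^{-\beta\tau}.$$
If $\om=0$, the function $a(\tau)=\ell(P(\tau))$ satisfies $0\le\dot a\le K$,
$a(\tau)\ge c\tau$, and
$$|P(\tau)-a(\tau)P_\infty|\le K,\qquad|\Delta(\tau)|\le\frac K{1+\tau}.$$
\end{proposition}

\begin{proof}
By \eqref{square},
\begin{equation}\label{lin}
\dot P=\cL P+Q_\infty-H,\qquad H=\Delta^\top N(P)\Delta\ge0 .
\end{equation}

(i) The difference $E=P-P_\infty$ tends to zero, and $|\Delta|\le K|E|$. It
solves $\dot E=\cL E+O(|E|^2)$ with $\fs(\cL)<-\beta$, so it is $O(e^{-\beta\tau})$.

(ii) \emph{Step 1: the order of growth.} By \eqref{sub} and $Q_\Th\ge cI$, for
small $c'>0$ the function $M=c'\rho P_\infty$ satisfies $\dot M\le\cL_\Th M+Q_\Th$
for every $\Th$. Taking $\Th=\Th(P(\tau))$ gives $P\ge M$ by positivity. Also, by
\eqref{lin} and \eqref{Gdecay},
\begin{equation}\label{upper}
P(\tau)\le e^{L\cL}P(\tau-L)+K\rho(L)I,\qquad0\le L\le\tau .
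\end{equation}
Consequently
\begin{equation}\label{order}
c\rho(\tau)P_\infty\le P(\tau)\le K\rho(\tau)I,
\end{equation}
and the bound on $N(P)$ follows from \eqref{eig}. Put $a=\ell(P)$ and
$E=P-aP_\infty$. Then $c\rho\le a\le K\rho$ and $0\le\dot a\le\om a+K$. If $\om>0$,
it follows that $e^{-\om\tau}a(\tau)$ has a limit $\kappa>0$.

\emph{Step 2: $|E(\tau)|=o(\rho(\tau))$.} Let $\tau\ge4$ and $L=\sqrt\tau$. By
convexity, $\rho(L)\le\tau^{-1/2}\rho(\tau)$. Since
$e^{\om t}\rho(\tau-t)=\rho(\tau)-\rho(t)$, we have, uniformly for $t\in[0,L]$,
\begin{equation}\label{slow}
\tfrac12\rho(\tau)\le e^{\om t}\rho(\tau-t)\le\rho(\tau),\qquad
e^{\om t}a(\tau-t)=a(\tau)+o(\rho(\tau)).
\end{equation}
The last relation uses the existence of $\kappa$ if $\om>0$, and $0\le\dot a\le K$
if $\om=0$. Now \eqref{upper}, \eqref{gap} and \eqref{slow} give
$E(\tau)\le o(\rho(\tau))I$.

For the opposite bound, let $(X,u)$ be the optimal pair of the homogeneous
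problem with horizon $\tau$ and $\|x\|=1$. Put $v=u-\Th_\infty X$ and
$z(s)=e^{-\om s/2}\|v(s)\|$. Proposition \ref{opt} gives
\begin{equation}\label{dp}
\ip{P(\tau)x}x\ge\ip{P(\tau-t)X(t)}{X(t)} .
\end{equation}
Taking $t=L$ and using \eqref{order} and \eqref{slow}, we get
$e^{-\om L}\ip{P_\infty X(L)}{X(L)}\le K$. By \eqref{growth}, $\int_0^Lz^2\le K$.
By Lemma \ref{energy}, $e^{-\om t}\|X(t)\|^2\le K$ on $[0,L]$. So \eqref{duh} and
\eqref{gap} imply, whenever $\ell(M)=0$ and $t\le L$,
$$e^{-\om t}|\ip{MX(t)}{X(t)}|\le K|M|h(t),\qquad
h(t)=e^{-ct}+\int_0^te^{-c(t-s)}(z+z^2)ds .$$
As $\int_0^Lh\le K\sqrt L$, some $t\in[0,L]$ has $h(t)\le KL^{-1/2}$. For this $t$,
insert $P=aP_\infty+E$ in the right side of \eqref{dp}. Using \eqref{growth} and
\eqref{slow}, we obtain
\begin{align*}
\ip{P(\tau)x}x&\ge e^{\om t}a(\tau-t)\ip{P_\infty x}x
-KL^{-1/2}e^{\om t}\rho(\tau-t)\\
&\ge a(\tau)\ip{P_\infty x}x-o(\rho(\tau)),
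\end{align*}
uniformly in $x$ and $\imath$. The Riccati equation does not depend on
$\mathcal G$, so we may assume that $\mathcal G$ carries a symmetric random sign.
Deterministic vectors $x$ test the component $E_2$, and their products with the
sign test $E_1$. Hence $E(\tau)\ge-o(\rho(\tau))I$.

\emph{Step 3: the rates.} Since $GP=GE$, \eqref{square} and Step 2 give
\begin{equation}\label{DH}
|\Delta|\le K\frac{1+|E|}{1+\rho},\qquad
|H|\le K\frac{(1+|E|)^2}{1+\rho}=o(1)(1+|E|).
\end{equation}
The function $E$ takes values in $\ker\ell$, and by \eqref{lin},
$$\dot E=\cL E+(Q_\infty-H)-\ell(Q_\infty-H)P_\infty .$$
On $\ker\ell$ the spectral bound of $\cL$ is $\om-\gamma$. For any
$\gamma'<\gamma$ there is thus a Euclidean norm $|\cdot|_*$ on $\ker\ell$ with
$$\frac d{d\tau}|E|_*\le(\om-\gamma'+o(1))|E|_*+K\quad\text{a.e.}$$
If $\om=0$, then $E$ is bounded, and \eqref{DH} concludes. If $\om>0$, choose
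$\gamma'>\beta$. Since $\om-\beta\ge0$, we get $|E|\le Ke^{(\om-\beta)\tau}$, and so
$|\Delta|\le Ke^{-\beta\tau}$. Finally
$\dot a-\om a=\ell(Q_\infty-H)=O(e^{(\om-\beta)\tau})$, which gives
$|e^{-\om\tau}a-\kappa|\le Ke^{-\beta\tau}$.
\end{proof}

\subsection{The Nonhomogeneous Terms}

Set
$$F_\eps(t)=\int_0^\infty e^{-\eps|t-s|}\xi(s)ds,\qquad
F_*=\int_0^\infty(1+s)^4\xi(s)ds .$$
We assume the following.

\medskip\noindent{\bf (A2)} If $\om\ne0$, then $F_\eps(0)<\infty$ for some
$\eps\in(0,|\om|)$. If $\om=0$, then $F_*<\infty$.

\medskip
Let $\cI_j=[j,j+1)$ and
$$\|f\|_j^2=\int_{\cI_j}\|f(t)\|^2dt,\qquad\zeta_j^2=\int_{\cI_j}\xi(t)dt .$$
For quantities that depend on $T$, the interval $\cI_j$ is cut off at $T$. Define
$\cK_\infty$ like $\cK_T$, with $\Th_\infty$ in place of $\Th_T$. For $i\le j$ let
$\cK^{ji}={\bf1}_{\cI_j}\cK{\bf1}_{\cI_i}$; the blocks with $j<i$ vanish. Write
$\Delta_T(t)=\Delta(T-t)$.

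\begin{lemma}\label{blocks}
Let $\Th$ be $\Th_T$ or $\Th_\infty$, and let $u=\Th X+v$. Then
\begin{equation}\label{Xbound}
\|X(t)\|\le K\Big(e^{\om t/2}\|x\|
+\sum_{j\le t}e^{\om(t-j)/2}(\zeta_j+\|v\|_j)\Big).
\end{equation}
In particular $\|\cK_T^{ji}\|+\|\cK_\infty^{ji}\|\le Ke^{\om(j-i)/2}$. For
$i\le j\le T-1$,
\begin{equation}\label{Kdiff}
\|\cK_T^{ji}-\cK_\infty^{ji}\|\le
\begin{cases}
Ke^{\om(j-i)/2}e^{-\beta(T-j)},&\om\ne0,\\
K(1+j-i)^{1/2}/(1+T-j),&\om=0 .
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
By Proposition \ref{riccati}, $\int_0^T|\Delta_T|^2\le K$. Suppose that $v,b,\sigma$
vanish on $[s,t]$. Lemma \ref{energy}, applied with the input $(\Th-\Th_\infty)X$,
and Gronwall's inequality give $\|X(t)\|\le Ke^{\om(t-s)/2}\|X(s)\|$. Now split
$(v,b,\sigma)$ into its restrictions to the intervals $\cI_j$. The usual SDE
estimate on a unit interval and superposition give \eqref{Xbound}.

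Next, $\cK_Tv-\cK_\infty v=\cK_\infty(\Delta_T\cK_Tv)$. Let $v$ be supported in
$\cI_i$ with $\|v\|_i=1$, and let $t\in\cI_j$. Lemma \ref{energy} and
\eqref{Xbound} give
$$\|(\cK_Tv-\cK_\infty v)(t)\|^2\le Ke^{\om(j-i)}\int_i^{j+1}|\Delta_T|^2ds .$$
Proposition \ref{riccati} now yields \eqref{Kdiff}.
\end{proof}

Let $\chi=1$ under (S) and $\chi=0$ under (U), and let $\om^+=\max\{\om,0\}$. Define
\begin{gather}
N_\infty=D^\top P_\infty^\sharp D+\chi R,\qquad
\psi_\infty=D^\top P_\infty^\sharp\sigma+\chi r,\notag\\
\varphi_\infty=P_\infty b+(C+D\Th_\infty)^\top P_\infty^\sharp\sigma
+\chi(q+\Th_\infty^\top r),\notag\\
v_\infty=-N_\infty^{-1}\Big(\psi_\infty+\sum_{j\ge i}e^{\om^+\cdot}
(\cK_\infty^{ji})^*\big(e^{-\om^+\cdot}\varphi_\infty\big)\Big)
\quad\text{on }\cI_i .\label{vinf}
\end{gather}
Since $\om/2-\om^+=-|\om|/2$, the $j$-th term has norm at most
$Ke^{-|\om|(j-i)/2}\zeta_j$. So the series converges under (A2).

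\begin{proposition}\label{vest}
For integers $0\le i<T$,
\begin{gather}
\|v_T\|_i+\|v_\infty\|_i\le K\sum_{j\ge i}e^{-|\om|(j-i)/2}\zeta_j,\label{v1}\\
\|v_T-v_\infty\|_i\le K\sum_{j\ge i}e^{-|\om|(j-i)/2}e_{ij}\zeta_j,\label{v2}
\end{gather}
where $e_{ij}=e^{-\beta(T-j)^+}$ if $\om\ne0$, and $e_{ij}=(1+j-i)/(1+T-i)$ if
$\om=0$.
\end{proposition}

\begin{proof}
Fix $i$ and define a scalar weight by
$$w(t)=\begin{cases}1,&\om<0,\\ \kappa e^{\om(T-t)},&\om>0,\\
1+a(T-i),&\om=0.\end{cases}$$
Let $\tilde N,\tilde\varphi,\tilde\psi$ be $N_T,\varphi_T,\psi_T$ divided by $w$. As
$w$ is a constant multiple of $e^{-\om^+t}$, Proposition \ref{opt} reads
$$v_T=-\tilde N^{-1}\Big(\tilde\psi+\sum_{i\le j<T}e^{\om^+\cdot}(\cK_T^{ji})^*
\big(e^{-\om^+\cdot}\tilde\varphi\big)\Big)\quad\text{on }\cI_i .$$
By Proposition \ref{riccati}, $\tilde N\ge cI$ on $\cI_i$, and
$\|\tilde\varphi\|_j+\|\tilde\psi\|_j\le K\zeta_j$ for $j\ge i$. With Lemma
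\ref{blocks}, this proves \eqref{v1}.

The same proposition gives, on $\cI_j$ for $i\le j<T$,
$$|P_T/w-P_\infty|+|1/w-\chi|+|\Delta_T|\le Ke_{ij}.$$
For $\om>0$ this uses $\beta\le\om$. For $\om=0$ it uses that $a$ is Lipschitz,
that $w$ is comparable to $1+T-i$, and that $1+T-i\le(1+T-j)(1+j-i)$. Hence
$|\tilde N^{-1}-N_\infty^{-1}|\le Ke_{ii}\le Ke_{ij}$ on $\cI_i$, and
$$\|\tilde\varphi-\varphi_\infty\|_j+\|\tilde\psi-\psi_\infty\|_j\le Ke_{ij}\zeta_j .$$
For $j\le T-1$, \eqref{Kdiff} gives
$$\|\cK_T^{ji}-\cK_\infty^{ji}\|\,\|\tilde\varphi\|_j
\le Ke^{\om(j-i)/2}e_{ij}\zeta_j .$$
When $\om=0$, we have used here the better bound
$\|\tilde\varphi\|_j\le K\zeta_j(1+T-j)/(1+T-i)$. For $j>T-1$ we have
$e_{ij}\ge c$, so those terms of the two series can be estimated separately.
Subtracting the series term by term proves \eqref{v2}.
\end{proof}

\section{Strong Turnpike Property}\label{s4}

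Let $(\bar X_\infty,\bar u_\infty)$ be the solution of \eqref{state} on $[0,\infty)$
under the feedback
$$\bar u_\infty=\Th_\infty\bar X_\infty+v_\infty .$$
Under (U), this pair does not depend on any coefficient of the cost. We measure
the error by
$$\cD_T(t)=\|\bar X_T(t)-\bar X_\infty(t)\|^2
+\int_{(t-1)^+}^t\|\bar u_T(s)-\bar u_\infty(s)\|^2ds .$$

\begin{theorem}\label{main}
Assume {\rm(A1)}. The following estimates hold for $0\le t\le T$, with $K$
independent of $t$, $T$, the initial pair and the nonhomogeneous terms.

{\rm(i)} Assume {\rm(S)}. Let $\nu,\eps>0$, $\nu+\eps<\delta<\delta_\infty$ and
$F_\eps(0)<\infty$. Then
$$\cD_T(t)\le K\big(e^{-2\delta(T-t)}e^{-\delta t}\|x\|^2
+e^{-\nu(T-t)}F_\eps(t)\big).$$

{\rm(ii)} Assume {\rm(U)} with $\om>0$. Let $0<\beta\le\om$, $\beta<\gamma$,
$0<\nu\le2\beta$, $0<\eps<\om-\nu$ and $F_\eps(0)<\infty$. Then
$$\cD_T(t)\le Ke^{\om t}\Big(e^{-2\beta(T-t)}\big(\|x\|^2+F_\eps(0)\big)
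+e^{-\nu T}F_\eps(0)\Big).$$

{\rm(iii)} Assume {\rm(U)} with $\om=0$, and let $F_*<\infty$. Then
$$\cD_T(t)\le K\,\frac{\|x\|^2+F_*}{1+T-t}.$$
\end{theorem}

\begin{proof}
Put $g=\Delta_T\bar X_T+v_T-v_\infty$. Then
$$\bar X_T-\bar X_\infty=\cK_\infty g,\qquad
\bar u_T-\bar u_\infty=\Th_\infty\cK_\infty g+g .$$
Lemma \ref{energy} therefore gives
\begin{equation}\label{master}
\cD_T(t)\le K\int_0^te^{\om(t-s)}|\Delta_T|^2\|\bar X_T\|^2ds
+K\sum_{i\le t}e^{\om(t-i)}\|v_T-v_\infty\|_i^2 .
\end{equation}

In cases (i) and (ii) we have $\nu\le2\beta$, so
$e_{ij}\le e^{-\nu(T-i)/2}e^{\nu(j-i)/2}$. Also
$\zeta_j^2\le Ke^{\eps|j-i|}F_\eps(i)$ and $\nu+\eps<|\om|$. Proposition \ref{vest}
thus yields
\begin{equation}\label{vF}
\zeta_i^2+\|v_T\|_i^2\le KF_\eps(i),\qquad
\|v_T-v_\infty\|_i^2\le Ke^{-\nu(T-i)}F_\eps(i).
\end{equation}
We shall use $F_\eps(s)\le e^{\eps|t-s|}F_\eps(t)$.

(i) By \eqref{Xbound} and \eqref{vF},
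$\|\bar X_T(s)\|^2\le K(e^{-\delta s}\|x\|^2+F_\eps(s))$. Since
$|\Delta_T(s)|\le Ke^{-\delta(T-s)}$, the integral in \eqref{master} is at most
$Ke^{-2\delta(T-t)}(e^{-\delta t}\|x\|^2+F_\eps(t))$. The sum is at most
$Ke^{-\nu(T-t)}F_\eps(t)$.

(ii) Here $F_\eps(i)\le e^{\eps i}F_\eps(0)$, so \eqref{Xbound} gives
$\|\bar X_T(s)\|^2\le Ke^{\om s}(\|x\|^2+F_\eps(0))$. The integral in \eqref{master}
is at most $Ke^{\om t}e^{-2\beta(T-t)}(\|x\|^2+F_\eps(0))$. The sum is at most
$Ke^{\om t}e^{-\nu T}F_\eps(0)\sum_ie^{-(\om-\nu-\eps)i}$.

(iii) By the Cauchy--Schwarz inequality, $\sum_j(1+j)\zeta_j\le KF_*^{1/2}$.
Proposition \ref{vest} gives
$$\sum_i\|v_T\|_i\le KF_*^{1/2},\qquad
\|v_T-v_\infty\|_i\le KF_*^{1/2}/(1+T-i).$$
Hence $\|\bar X_T\|^2\le K(\|x\|^2+F_*)$. Since
$\int_0^t(1+T-s)^{-2}ds\le(1+T-t)^{-1}$, the claim follows from \eqref{master}.
\end{proof}

\begin{remark}
The rate $\delta_*$ in \cite{MRW} satisfies $\cL\Sigma\le-\delta_*\Sigma$ for some
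$\Sigma>0$, so $\delta_*\le\delta_\infty$. Taking $\delta=\delta_*/2$,
$\nu=\delta_*/8$ and $\eps=\delta_*/4$ in (i), and summing over unit intervals,
gives \eqref{old}. Part (i) allows any $\nu<\delta_\infty$, with $\eps$ small
accordingly. In (ii), the error relative to $e^{\om t}$ is $O(e^{-\nu(T-t)})$. The
absolute error is exponentially small in $T$ on $[0,\theta T]$ whenever
$\theta<\nu/(\om+\nu)$.
\end{remark}

\begin{example}
Let $n=m=m_0=1$ and $\om\in[0,1)$. Consider
$$dX=\big(\tfrac{1+\om}2X+u\big)dt+u\,dW,\qquad J_T(u)=\E\int_0^T(X^2+u^2)dt .$$
Condition (U) holds with $P_\infty=1$, $\Th_\infty=-1$ and $\gamma=1$. The Riccati
equation is $\dot P=\om P+1+P/(1+P)$. Hence $P\le2\rho$ and
$\Delta=1/(1+P)\ge1/(1+2\rho)$. Apply \eqref{growth} to $\bar X_T-\bar X_\infty$, and
then to $\bar X_T$. This gives
$$\|\bar X_T(t)-\bar X_\infty(t)\|^2\ge
\|x\|^2e^{\om t}\int_0^t\frac{ds}{(1+2\rho(T-s))^2}.$$
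For $0<\om<1$ and $t\ge1$, the right side is at least
$c\|x\|^2e^{\om t}e^{-2\om(T-t)}$. This matches (ii) with $\beta=\om$. For $\om=0$ it
equals $\|x\|^2t/[(1+2T)(1+2(T-t))]$, which matches (iii) for $t\ge T/2\ge1$. So
neither estimate can be improved for this system, and \eqref{old} itself is false
for it.
\end{example}

For stabilizable systems, the optimality of the limit pair is discussed in
\cite{MRW}. Under (U), the appropriate criterion is the cost divided by
$\rho(T)$. For $\om=0$ this is the ergodic cost.

\begin{proposition}
Assume {\rm(A1)}, {\rm(U)} and {\rm(A2)}. For every locally square integrable
control $u$, the limit $\mathcal J(u)=\lim_{T\to\infty}J_T(u)/\rho(T)$ exists in
$[0,\infty]$. The value $\mathcal J(\bar u_\infty)$ is finite, and
$$\mathcal J(u)=\mathcal J(\bar u_\infty)
+\ell(Q_\infty)\int_0^\infty e^{-\om t}\ip{N_\infty h}h\,dt,\qquad
h=u-\Th_\infty X-v_\infty .$$
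In particular $\bar u_\infty$ is the unique minimizer of $\mathcal J$.
\end{proposition}

\begin{proof}
By (A2) and \eqref{v1}, $\sum_je^{-\om j/2}(\zeta_j+\|v_\infty\|_j)<\infty$. So
$e^{-\om t}\|\bar X_\infty\|^2$ is bounded, by \eqref{Xbound}. Note that
$X=\bar X_\infty+\cK_\infty h$.

Suppose that $\int_0^\infty e^{-\om t}\|h\|^2dt=\infty$. Then \eqref{growth}, applied
to $\cK_\infty h$, shows that $e^{-\om t}\|X\|^2\to\infty$. The running cost is at
least $c\|X\|^2-K\xi$, and $\int_0^T\xi=O(\rho(T))$. Hence $\mathcal J(u)=\infty$.

Otherwise $e^{-\om t}\|X\|^2$ is bounded, by Lemma \ref{energy}. With
$v=v_\infty+h$, the function $z=e^{-\om t/2}(\|v\|+\xi^{1/2})$ lies in
$L^2(0,\infty)$. The running cost equals $\ip{Q_\infty X}X+O(e^{\om t}(z+z^2))$, and
the second term contributes $o(\rho(T))$ to $J_T$. By \eqref{duh} and \eqref{gap},
$e^{-\om t}\ip{MX}X\to0$ if $\ell(M)=0$. By \eqref{duh} with $M=P_\infty$,
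$e^{-\om t}\ip{P_\infty X}X$ converges to
$$\Phi(v)=\ip{P_\infty x}x+\int_0^\infty e^{-\om s}\big[\ip{N_\infty v}v
+2\ip{\varphi_\infty}X+2\ip{\psi_\infty}v+\ip{P_\infty^\sharp\sigma}\sigma\big]ds .$$
Thus $\mathcal J(u)=\ell(Q_\infty)\Phi(v)$. The part of $\Phi(v_\infty+h)$ that is
linear in $h$ is
$$2\int_0^\infty e^{-\om s}\big[\ip{N_\infty v_\infty+\psi_\infty}h
+\ip{\varphi_\infty}{\cK_\infty h}\big]ds .$$
It is continuous for the norm $(\int e^{-\om s}\|h\|^2ds)^{1/2}$, by Lemma
\ref{energy}. By \eqref{vinf}, it vanishes when $h$ is supported in one interval
$\cI_i$. So it vanishes identically.
\end{proof}

\section{The Turnpike Property for Almost Every System}\label{s5}

Fix $n$, $m$, $m_0$ and the generator. A \emph{system} is a choice of the matrices
$A_k(\imath)$, $B_k(\imath)$, $C_k(\imath)$, $D_k(\imath)$ for $k=1,2$ and
$\imath\in\cM$. Systems form a Euclidean space, with its Lebesgue measure.

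\begin{theorem}\label{generic}
Outside a closed null set of systems, exactly one of the following holds.

{\rm(a)} $\om_2<\max\{\om_1,0\}$. Either {\rm(S)} holds, or {\rm(U)} holds with
$\om>0$. Thus Theorem \ref{main}{\rm(i)} or {\rm(ii)} applies to every cost
satisfying {\rm(A1)}.

{\rm(b)} $\om_2>\max\{\om_1,0\}$. For every choice of weights satisfying {\rm(A1)},
the homogeneous problem has an initial pair $(x,\imath)\in\R^n\times\cM$ with
$$\sup_{T\ge1}\int_0^1\|\bar u_T(t)\|^2dt=\infty .$$

If $m_0=1$, almost every system satisfies {\rm(a)}. For any $m_0$, almost every
system with $\bar A=\bar B=\bar C=\bar D=0$ satisfies {\rm(a)}, with respect to
Lebesgue measure on that subspace.
\end{theorem}

In case (b), $\cD_T(1)$ is unbounded for every reference pair that does not
depend on $T$. So no turnpike estimate for the optimal pair can hold there,
whatever weight in $t$ is allowed.

\subsection{The Eigenvalue Problem}

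In this subsection, $A,B,C,D$ denote $A_1,B_1,C_1,D_1$, and $\cL_\Th$ denotes
$\cL^1_\Th$. We write $Z_\imath$ for $Z(\imath)$. Lemma \ref{limit} also applies to
$\cL^2$ and $\om_2$, on taking $(A,B,C,D)=(A_2,B_2,0,0)$.

Suppose $\om_1>-\infty$, and let $\mu>\om_1$. Lemma \ref{ARE}, with $A-\mu I/2$ in
place of $A$, gives $Z^\mu\ge0$ such that
\begin{equation}\label{Zmu}
\min_\Th(\cL_\Th Z^\mu+I+\Th^\top\Th)=\mu Z^\mu .
\end{equation}
The minimizer
$\Th^\mu=-(I+D^\top Z^\mu D)^{-1}(B^\top Z^\mu+D^\top Z^\mu C)$ satisfies
$\fs(\cL_{\Th^\mu})<\mu$. We have $|Z^\mu|\to\infty$ as $\mu\downarrow\om_1$.
Otherwise a limit point would solve \eqref{Zmu} at $\mu=\om_1$, and \eqref{PF}
would contradict the definition of $\om_1$. Fix a sequence $\mu\downarrow\om_1$
along which $\tilde Z^\mu=Z^\mu/|Z^\mu|$ converges to some $Z\ge0$ with $|Z|=1$. Put
$$V_\imath=\ker Z_\imath,\qquad V=\bigcap_\imath V_\imath\ne\R^n .$$

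\begin{lemma}\label{limit}
{\rm(i)} For each $\imath$, the quadratic form
$$\fq_\imath(x,u)=\la(\Lambda[Z]-\om_1Z)_\imath x,x\ra+2\la Z_\imath x,Ax+Bu\ra
+\la Z_\imath(Cx+Du),Cx+Du\ra,$$
with coefficients evaluated at $\imath$, is nonnegative and has rank at most $m$.
In particular $\cL_\Th Z\ge\om_1Z$ for all $\Th$.

{\rm(ii)} If $D(\imath)u\in V$ only for $u=0$, then $V_\imath=V$.
\end{lemma}

\begin{proof}
(i) Form $\fq_\imath$ with $(Z^\mu,\mu)$ in place of $(Z,\om_1)$, and add
$|x|^2+|u|^2$. By \eqref{Zmu}, the result is
$\la(I+D^\top Z^\mu_\imath D)(u-\Th^\mu x),u-\Th^\mu x\ra$. This is nonnegative and
has rank $m$. Divide by $|Z^\mu|$ and pass to the limit.

(ii) Freeze all coefficients at $\imath$. Let $X$ solve
$dX=(AX+Bu)dt+(CX+Du)dW$ with $u=\Th^\mu X$ and $X(0)=x\in\R^n$. Put
$$H^\mu=\tilde Z_\imath^\mu+\sum_{\jmath\ne\imath}\lambda_{\imath\jmath}
\tilde Z_\jmath^\mu .$$
Its limit $H$ has kernel $V$. It\^o's formula and \eqref{Zmu} give
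\begin{equation}\label{frozen}
\int_0^1e^{-(\mu+1-\lambda_{\imath\imath})t}\,\E\la H^\mu X,X\ra\,dt
\le\la\tilde Z_\imath^\mu x,x\ra .
\end{equation}
By hypothesis, $D^\top H^\mu D\ge2cI$ for $\mu$ close to $\om_1$. Let
$U(t)=\E\int_0^t|u|^2ds$. For $t\le1$ we have $\E|X(t)|^2\le K(|x|^2+U(t))$, with
$K$ independent of $\mu$. Another application of It\^o's formula gives
$$\E\la H^\mu X(t),X(t)\ra\ge\la H^\mu x,x\ra+cU(t)-Kt(|x|^2+U(t)).$$
For $t\le c/K$ the right side is at least $\la H^\mu x,x\ra-Kt|x|^2$. If $x\notin V$,
the left side of \eqref{frozen} therefore stays away from zero. Hence
$x\notin V_\imath$.
\end{proof}

We use the following facts on semialgebraic sets \cite[Chapter 2]{BCR}. A set
defined by a first-order formula over $\R$ is semialgebraic. Dimension does not
increase under projection or closure. It is at most the dimension of the image
under a projection plus the largest dimension of a fiber. A semialgebraic set is
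null exactly when it has less than full dimension.

\begin{lemma}\label{block1}
For almost every $(A,B,C,D)$, either $\om_1=-\infty$, or there are $Z\ge0$ and
$\Th$ with
\begin{equation}\label{eig1}
\cL_\Th Z=\om_1Z,\qquad B^\top Z+D^\top Z(C+D\Th)=0,\qquad D^\top ZD>0,
\end{equation}
and with the following two properties.

{\rm(i)} $\om_1$ is an algebraically simple eigenvalue of $\cL_\Th$, and all other
eigenvalues have smaller real part.

{\rm(ii)} $\om_1$ is not an eigenvalue of
$\cL^0:M\mapsto\Lambda[M]+(A+B\Th)^\top M+M(A+B\Th)$.
\end{lemma}

\begin{proof}
Let $n_0=2m_0n(n+m)$ be the number of coefficients. Suppose $\om_1>-\infty$, and
take $Z$ as above. Put $p=\dim V$, $d=n-p$ and $d_\imath=n-\dim V_\imath$. Then $d\ge1$
and $\sum_\imath d_\imath\ge d$.

\emph{Step 1: constraints on the kernels.} The restriction of $\fq_\imath$ to
$V_\imath\times\R^m$ is
$$\sum_{\jmath\ne\imath}\lambda_{\imath\jmath}\la Z_\jmath x,x\ra
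+\la Z_\imath(Cx+Du),Cx+Du\ra .$$
Its null space is
$\cN_\imath=\{(x,u)\in V\times\R^m:\ C(\imath)x+D(\imath)u\in V_\imath\}$. Because
$\fq_\imath\ge0$, each $(x,u)\in\cN_\imath$ is orthogonal to every $(x',0)$ for the
polar form of $\fq_\imath$. This says that $Z_\imath(Ax+Bu)=0$. Together with the rank
bound, we obtain
\begin{equation}\label{inc}
\dim\cN_\imath\ge\dim V_\imath,\qquad
A(\imath)x+B(\imath)u\in V_\imath\ \text{ for all }(x,u)\in\cN_\imath .
\end{equation}

\emph{Step 2: a dimension count.} Consider the semialgebraic set of all
coefficients and all subspaces $(V_\imath)$, with $V=\bigcap V_\imath\ne\R^n$, that
satisfy \eqref{inc}. Say that $(C,D)$ is in \emph{general position} if, for every
$\imath$, both maps
$$V\times\R^m\ni(x,u)\mapsto C(\imath)x+D(\imath)u\in\R^n/V_\imath,\qquad
\R^m\ni u\mapsto D(\imath)u\in\R^n/V$$
have maximal rank. Put $\epsilon_0=0$ in that case and $\epsilon_0=1$ otherwise.
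Partition the set according to the values of $p$, $d_\imath$, $\dim\cN_\imath$ and
$\epsilon_0$.

The subspaces depend on at most $pd+\sum d_\imath(d-d_\imath)$ parameters. For fixed
subspaces, failure of general position confines $(C,D)$ to a proper algebraic
subset. For fixed subspaces and fixed $(C,D)$, \eqref{inc} imposes
$\sum d_\imath\dim\cN_\imath$ independent linear conditions on $(A,B)$. Since
$\dim V_\imath=p+d-d_\imath$, each piece has dimension at most
$$n_0-p\Big(\sum_\imath d_\imath-d\Big)
-\sum_\imath d_\imath(\dim\cN_\imath-\dim V_\imath)-\epsilon_0 .$$
All three subtracted terms are nonnegative. So, off a null set of coefficients,
all three vanish.

Choose $\imath$ with $d_\imath>0$. Then $\dim\cN_\imath=\dim V_\imath$, and by general
position this reads $(p+m-d_\imath)^+=n-d_\imath$. If $d_\imath<n$, it follows that
$d=m$. If $d_\imath=n$, it follows that $p=0$ and $m\le n$. In both cases $d\ge m$. By
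general position, every $D(\imath)$ is thus injective modulo $V$. Lemma
\ref{limit}(ii) gives $V_\imath=V$ for all $\imath$. Hence $p(m_0-1)d=0$, and we
conclude that
\begin{equation}\label{two}
p=0,\qquad\text{or}\qquad m_0=1\ \text{ and }\ d=m .
\end{equation}
Moreover $D^\top ZD>0$. So $\Th^\mu$ converges to some $\Th$. Passing to the limit
in the proof of Lemma \ref{limit}(i) gives
$\fq_\imath=\la D^\top Z_\imath D(u-\Th x),u-\Th x\ra$, which is \eqref{eig1}. By
continuity of the spectrum, $\fs(\cL_\Th)\le\om_1$.

\emph{Step 3: parametrizing the solutions.} Write $\hat A=A+B\Th$ and
$\hat C=C+D\Th$. The first equation in \eqref{eig1} shows that $\hat C$, and then
$\hat A$, leave $V$ invariant. Use one of finitely many standard charts
$\R^{pd}$ of the Grassmannian, with an associated basis whose last $p$ vectors
span $V$. In that basis $Z=\operatorname{diag}(Z',0)$ with $Z'>0$, and
$\hat A,\hat C$ are block lower triangular. Normalize
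$\sum_\imath\operatorname{tr}Z'_\imath=1$.

Take as free parameters the chart coordinates, the number $\om_1$, the matrices
$Z'$, and, for each regime,
\begin{itemize}
\item the skew part of $Z'\hat A_{11}$, and the block $\hat C_{11}$;
\item the matrices $D$ and $\Th$;
\item the last $p$ rows of $\hat A$, $\hat C$ and $B$.
\end{itemize}
The two equations in \eqref{eig1} determine the symmetric part of $Z'\hat A_{11}$
and the first $d$ rows of $B$. So $(A,B,C,D)$ is a smooth rational function on a
connected open set of parameters, of dimension
$$pd+m_0\big(2d^2+2nm+p(2n+m)\big).$$
In both cases of \eqref{two}, this number equals $n_0$. Null sets of parameters
therefore have null images.

Let $f(z)=z^{-1}\det(z+\om_1-\cL_\Th)$. This is a real polynomial, since $\om_1$ is
an eigenvalue. Define the rational function of the parameters
$$\Psi=\operatorname{Res}\big(f(z),f(-z)\big)\,\det(\om_1-\cL^0),$$
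where Res is the resultant. If $\Psi\ne0$, then (ii) holds and $f$ has no root on
the imaginary axis. Since $\fs(\cL_\Th)\le\om_1$, (i) holds as well. It remains to
find one parameter value with $\Psi\ne0$.

\emph{Step 4: an example.} First let $p=0$. Take $\om_1=0$, and in every regime
take $Z$ equal to the same multiple of $I$,
$$\hat C=\operatorname{diag}(1,\dots,d),\qquad\hat A=J-\tfrac12\hat C^2 .$$
Here $J$ is skew-symmetric and tridiagonal, with ones above the diagonal. Then
$$\cL_\Th M=\Lambda[M]+[M,J]-\tfrac12[\hat C,[\hat C,M]] .$$
Let $\pi$ be the invariant law of the chain. For the Frobenius inner product
weighted by $\pi$, and for complex $M$,
$$\operatorname{Re}\la M,\cL_\Th M\ra_\pi=
-\tfrac12\sum_{\imath\ne\jmath}\pi_\imath\lambda_{\imath\jmath}|M_\imath-M_\jmath|_F^2
-\tfrac12\sum_\imath\pi_\imath|[\hat C,M_\imath]|_F^2 .$$
So the semigroup is contractive, and there is no nontrivial Jordan block at $0$.
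An eigenvector with eigenvalue on the imaginary axis is diagonal and independent
of $\imath$. The off-diagonal entries of $[M,J]$ must then vanish, so $M$ is a
multiple of $I$. Hence all roots of $f$ have negative real part. Also
$\cL^0I=-\hat C^2<0$, so $\fs(\cL^0)<0$ by \eqref{PF}. Thus $\Psi\ne0$.

If $p>0$, use this example for the upper left blocks. Take the last $p$ rows of
$\hat C$ to be zero and those of $\hat A$ to be $(0,-\theta I)$. For large $\theta$,
all additional eigenvalues of $\cL_\Th$ and $\cL^0$ have negative real part. Again
$\Psi\ne0$.
\end{proof}

\subsection{The Conditional Mean}

We return to the notation with two components.

\begin{lemma}\label{block2}
Fix $(A_1,B_1,C_1,D_1)$ with $\om_1\ge0$ for which the second alternative of Lemma
\ref{block1} holds. For almost every $(A_2,B_2,C_2,D_2)$, the inequality
$\om_2<\om_1$ implies {\rm(U)}.
\end{lemma}

\begin{proof}
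Let $Z$ and $\Th_1$ be given by Lemma \ref{block1}. Each $Z_\imath$ has rank at least
$m$. So $D_2^\top ZD_2>0$ for almost every $D_2$. Put
$\Th^\circ=-(D_2^\top ZD_2)^{-1}D_2^\top ZC_2$. Replacing $A_2$ by $A_2+\theta I$ shifts
the spectrum of $\cL^2_{\Th^\circ}$ by $2\theta$. By Fubini's theorem we may
therefore assume that $\om_1$ is not in this spectrum.

For $\eta>0$, the form $\la Z(C_2x+D_2u),C_2x+D_2u\ra+\eta|x|^2$ is positive definite.
Since $\om_2<\om_1$, Lemma \ref{ARE} gives $Y^\eta\ge0$ such that
$$\min_{\Th_2}\big(\cL^2_{\Th_2}Y^\eta+(C_2+D_2\Th_2)^\top Z(C_2+D_2\Th_2)\big)
+\eta I=\om_1Y^\eta .$$
The minimizer satisfies $\fs(\cL^2_{\Th_2^\eta})<\om_1$, and the bound in that lemma
is uniform for $\eta\le1$. Let $(Y,\Th_2)$ be a limit point as $\eta\downarrow0$.
Then $P_\infty=(Z,Y)$ and $\Th_\infty=(\Th_1,\Th_2)$ satisfy \eqref{eig} with
$\om=\om_1$, and $\fs(\cL^2_{\Th_2})\le\om_1$.

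Suppose that equality holds. Take a nonzero $\Sigma\ge0$ with
$(\cL^2_{\Th_2})^*\Sigma=\om_1\Sigma$. Pairing the equation for $Y$ with $\Sigma$ gives
$Z(C_2+D_2\Th_2)\Sigma=0$, and so $\Th_2\Sigma=\Th^\circ\Sigma$. The expression
$(\cL^2_{\Th_2})^*\Sigma$ depends on $\Th_2$ only through $\Th_2\Sigma$. Hence $\om_1$
is an eigenvalue of $\cL^2_{\Th^\circ}$, which was excluded. Therefore
$\fs(\cL^2_{\Th_2})<\om_1$, and (U) follows from the block triangular structure.
\end{proof}

\begin{lemma}\label{fail}
Suppose that $\om_2>\max\{\om_1,0\}$. Suppose also that no proper subspace of $\R^n$
contains the ranges of all $B_2(\imath)$ and is invariant under all $A_2(\imath)$.
Then the conclusion of Theorem \ref{generic}{\rm(b)} holds.
\end{lemma}

\begin{proof}
Fix $\mu$ with $\max\{\om_1,0\}<\mu<\om_2$. Comparison with a constant feedback gives
$|P_1(\tau)|\le Ke^{\mu\tau}$. By Lemma \ref{limit}(i), there is a nonzero $Z\ge0$
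with $\cL^2_{\Th_2}Z\ge\om_2Z$ for all $\Th_2$. As in Step 1 of Proposition
\ref{riccati}, this gives $P_2(\tau)\ge cZ\int_0^\tau e^{\om_2s}ds$. Hence
$$(1+|P_1(\tau+s)|)/|P_2(\tau)|\to0\quad\text{as }\tau\to\infty,
\text{ locally uniformly in }s\ge0 .$$
Use \eqref{square} with $\Th=0$, together with $\dot P\ge0$. Both $\dot P_2$ and
$(\Th(P)^\top N(P)\Th(P))_2$ lie between $0$ and $K(1+|P_1|+|P_2|)I$. Since
$|N(P)|\le K(1+|P_1|)$, the second bound implies
$$|B_2^\top P_2|^2\le K(1+|P_1|)(1+|P_1|+|P_2|).$$
By Gronwall's inequality and the Arzel\`a--Ascoli theorem, there are
$\tau_l\to\infty$ such that $P_2(\tau_l+s)/|P_2(\tau_l)|$ converges to some
$\bar P(s)$, locally uniformly in $s\ge0$. The limit is nondecreasing, with
$|\bar P(0)|=1$ and $\bar P(s,\imath)B_2(\imath)=0$. The kernel of $\bar P(s,\imath)$
decreases in $s$, so it equals a fixed subspace $V_\imath$ for $s\ge s_0$. This
subspace contains the range of $B_2(\imath)$, and some $V_\imath$ is proper.

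Assume that the optimal controls are bounded in $L^2_{\mathbb F}(0,1)$ for every
deterministic initial pair. Fix $\imath$ and $x\in V_\imath$, and put
$T_l=\tau_l+s_0+1$. Along a subsequence, the conditional means of $\bar u_{T_l}$
converge weakly on $[0,1]$ to some $u_2$. The conditional means of
$\bar X_{T_l}(t)$ then converge weakly to the solution of
$$\dot X_2=A_2X_2+B_2u_2,\qquad X_2(0)=x .$$
Divide the monotonicity statement of Proposition \ref{opt} by $|P_2(\tau_l)|$. Weak
lower semicontinuity gives, for $t\in[0,1]$,
$$\E\la\bar P(s_0+1-t,\alpha(t))X_2(t),X_2(t)\ra
\le\la\bar P(s_0+1,\imath)x,x\ra=0 .$$
So $X_2(t)\in V_{\alpha(t)}$ almost surely. For $\jmath\ne\imath$ it follows that
$$\operatorname{dist}(x,V_\jmath)^2\,\mathbb P(\alpha(t)=\jmath)\le\|X_2(t)-x\|^2
\le t\int_0^t\|\dot X_2\|^2ds=o(t).$$
As $\mathbb P(\alpha(t)=\jmath)\sim\lambda_{\imath\jmath}t$, we get $x\in V_\jmath$.

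Thus all the $V_\imath$ equal one proper subspace $V$, which contains the ranges of
all $B_2(\imath)$. Moreover $X_2(t)\in V$, so $\int_0^t\E[A_2X_2]ds\in V$. Dividing by
$t$ and letting $t\downarrow0$ gives $A_2(\imath)x\in V$. Hence $V$ is invariant under
every $A_2(\imath)$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Call a system \emph{good} if it satisfies (S), or (U) with $\om>0$, or the
hypotheses of Lemma \ref{fail}. Good systems form a semialgebraic set, and each of
them satisfies (a) or (b).

Shifting $A_1$ or $A_2$ by multiples of $I$ and using Fubini's theorem shows that
the sets $\{\om_1=0\}$ and $\{\om_2=\max\{\om_1,0\}\}$ are null. The subspace
hypothesis of Lemma \ref{fail} holds whenever $(A_2(1),B_2(1))$ is controllable,
hence almost everywhere. So almost every system with $\om_2>\max\{\om_1,0\}$ is good.
If $\om_1<0$ and $\om_2<0$, then (S) holds. On the set where $\om_1>0$ and
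$\om_2<\om_1$, Lemmas \ref{block1} and \ref{block2} and Fubini's theorem give (U)
almost everywhere. The set of systems that are not good is therefore null. It is
semialgebraic, so its closure is null too.

If $m_0=1$ and $(A_2,B_2)$ is controllable, pole placement gives $\om_2=-\infty$.

Finally, suppose the barred matrices in \eqref{state} vanish. For every $\Th$, the
operator $\cL^1_\Th-\cL^2_\Th$ preserves positive semidefiniteness. Hence
$\fs(\cL^2_\Th)\le\fs(\cL^1_\Th)$, and (S) holds if $\om_1<0$. The set $\{\om_1=0\}$ is
again null. For almost every system with $\om_1>0$, take $Z$ and $\Th$ from Lemma
\ref{block1}. The number $\fs(\cL^2_\Th)$ is an eigenvalue of $\cL^2_\Th=\cL^0$, so it
is less than $\om_1$ by part (ii) of that lemma. Thus (U) holds with $P_\infty=(Z,Z)$
and $\Th_\infty=(\Th,\Th)$.
\end{proof}

\begin{remark}
The supercritical case has positive measure whenever $m\le n$. Indeed, if all
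$D_1(\imath)$ are injective, then $\cL^1_\Th I\ge-KI$ for all $\Th$, so $\om_1>-\infty$.
Replacing $A_1$ by $A_1+\theta I$ gives $\om_1>\max\{\om_2,0\}$ for all large $\theta$.
Case (a) also allows a conditional mean that cannot be stabilized, provided
$\om_2<\om_1$.

Case (b) has positive measure whenever $m_0(n-m)\ge n$. In that situation the ranges
of the $B_2(\imath)$ have trivial intersection for almost every system. Let $Z_\imath$
be the orthogonal projection with kernel equal to the range of $B_2(\imath)$. Then
$\cL^2_\Th Z$ does not depend on $\Th$, and its $\imath$-th entry is positive definite
on $\ker Z_\imath$. So $\cL^2_\Th Z\ge-KZ$ and $\om_2>-\infty$. It remains to shift $A_2$.
\end{remark}

\section{Concluding Remarks}\label{s6}

Stabilizability bounds the value of the homogeneous problem, but it is not needed
for the convergence of optimal pairs. Beyond it, under (U), the leading
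eigenvector of the homogeneous part of the Riccati operator takes the place of the
stabilizing solution, and the cost no longer affects the limit. For almost every
system, the only obstruction is a conditional mean whose least growth exponent is
positive and exceeds that of the fluctuation.

We have not classified the exceptional null set, and we have not considered
indefinite weights. In case (b) it also remains open whether the optimal states
converge, although the controls do not.

\end{document}
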